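# On the convergence of a Jacobi-type algorithm with few working sets for linearly constrained problems subject to simple bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a feasible block Jacobi-type method for smooth, possibly nonconvex, problems with linear equality constraints and bounds. A vanishing barrier is placed on a chosen subset of the variables, which must start strictly between their bounds. For each such subset, and under sufficient decrease conditions, we characterize the families of working sets that make every limit point stationary for all objectives, right-hand sides and bounds. For one constraint with nonzero coefficients, a barrier on a single variable reduces the number of two-variable subproblems from $n(n-1)/2$ to $n-1$. For one constraint and a bounded Lipschitz gradient, a fixed barrier gives an $O(\varepsilon^{-3})$ iteration bound. When the subproblems are solved exactly and their solutions are combined convexly, no fixed convex perturbation of the chosen variables improves this order.

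**Keywords** Decomposition method · Jacobi-type iteration · Working set selection · Barrier function

## 1 Introduction

This paper concerns the problem

$$\min f(x),\qquad x\in\mathcal F=\{x\in\mathbb R^n:\ Ax=b,\ l\le x\le u\},\tag{1}$$

where $f$ is continuously differentiable, $A\in\mathbb R^{m\times n}$ with $m<n$, and $-\infty\le l<u\le+\infty$. We assume neither convexity nor separability of $f$. The case $A=a^T$ of one constraint includes support vector machine training, standard quadratic programming and resource allocation.

A Jacobi-type method solves, independently and from the same point, one small subproblem for each index set in a family $\mathcal W$, and then combines the results. For $m=1$, Liuzzi, Palagi and Piacentini [10, Proposition 4.2] proved that every limit point of their algorithm `CoJac` is stationary under the Pairwise Inclusion Property (PIP): each pair of indices lies in a member of $\mathcal W$. Such a family can be fixed in advance, but it needs at least $n(n-1)/(q(q-1))$ sets of size $q$. They also observed that their proof does not cover working sets that are spread over several iterations.

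Other feasible decomposition methods have related requirements.

- The cyclic method of [11] and the random methods of [14,15] range over all pairs of variables or blocks. The analysis of [17] also uses all pairs when bounds are present.
- The methods of [1,12,16,19] use the gradient to select working sets.
- The almost cyclic method [5,8] uses $n-1$ pairs per cycle. Their common index is chosen from the current point, and every point of the level set must have a component strictly between its bounds.
- Without bounds, any connected graph of pairs suffices [13,17,23].

The closest work is that of Wu, Magnússon and Johansson [21,22], to whom we owe the idea of using barriers in feasible exchanges over a sparse network. They treat convex separable objectives, put a barrier of fixed weight on all local constraints, and converge to the optimum of the barrier problem. For convex separable problems, exact feasible methods with auxiliary variables are given in [9,20]. For nonconvex problems, coordinate and direct searches with a decreasing barrier are studied in [3,4], where stationarity is obtained along the iterations at which the parameter is reduced. Prescribed barrier sequences are used with full gradient steps in [6].

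We put a vanishing barrier on an arbitrary set $H$ of variables, called *relays*, and require only these to start strictly between their bounds. The working sets and the barrier sequence can be fixed in advance, and there are no auxiliary variables. Our results are the following.

1. PIP is replaced by a weaker Relay Inclusion Property (RIP), defined for every $A$ and $H$. Under sufficient decrease conditions, which an Armijo search fulfils, every limit point of the whole sequence is stationary. The working sets may be spread over a fixed number of iterations. The theorem of [10] is a special case with $H=\emptyset$ (Proposition 4.2).
2. RIP is necessary. If it fails, the method stalls for some bounds and some linear objective (Proposition 4.3).
3. If any $m$ columns of $A$ are independent and $|H|\le m$, the least number of working sets of size $m+1$ is $\binom{n-|H|}{m+1-|H|}$. It falls from $\binom n{m+1}$ without relays to $n-m$ with $m$ relays (Proposition 4.1).
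4. For one constraint and a bounded Lipschitz gradient, a fixed barrier gives an $O(\varepsilon^{-3})$ iteration bound. A matching lower bound holds for every fixed convex perturbation of a single relay, when the subproblems are solved exactly and their solutions are combined convexly (Propositions 6.1 and 6.2).

To our knowledge, neither this characterization nor stationarity of all limit points with a fixed family of $O(n)$ small working sets was known for feasible decomposition methods on the nonconvex problem (1).

Section 2 fixes the notation and Sect. 3 describes the algorithm. The convergence results are stated in Sect. 4 and proved in Appendix A. Section 5 gives steps that satisfy their hypotheses, and Sect. 6 contains the iteration bounds.

## 2 Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the $i$th unit vector. Let $\mathcal N=\ker A$. For an index set $W$, let $\mathcal N_W$ be the set of vectors of $\mathcal N$ that vanish outside $W$.

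**Definition 2.1** (*Stationary point*) A point $x\in\mathcal F$ is stationary if $\nabla f(x)^T(z-x)\ge0$ for all $z\in\mathcal F$.

An *elementary vector* of a subspace is a nonzero vector of minimal support. In a subspace of codimension $q$ it has at most $q+1$ nonzero components. By Rockafellar's theorem [18], every vector of a subspace is a sum of elementary vectors with no cancellation in any component. This theorem is applied to decomposition methods in [14,19].

Fix $H\subseteq\{1,\dots,n\}$ and $\Gamma>0$, and put

$$\mathcal F^\circ=\{x\in\mathcal F:\ l_i<x_i<u_i\ \text{ for all } i\in H\}.$$

For one constraint with all $a_i\neq0$, rescaling the variables gives $a_i=1$ for all $i$. In that case $\mathcal F^\circ\ne\emptyset$ whenever $\mathcal F$ has more than one point, because then $\sum l_i<b<\sum u_i$.

Let $\beta(t)=t-1-\log t$ for $0<t\le1$, and $\beta(t)=0$ for $1\le t\le\infty$. A *width* is a number $\omega>0$ with $2\omega\le u_i-l_i$ for all $i\in H$. Given a width, define on $\mathcal F^\circ$

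$$h(x)=\Gamma\omega\sum_{i\in H}\left[\beta\Big(\frac{x_i-l_i}{\omega}\Big)+\beta\Big(\frac{u_i-x_i}{\omega}\Big)\right],\qquad \varphi=f+h.$$

We measure steps in a truncated form of Dikin's norm [7]:

$$s_i(x)=\begin{cases}\min\{\omega,\ x_i-l_i,\ u_i-x_i\},& i\in H,\\ \omega,& i\notin H,\end{cases}\qquad \|d\|_x^2=\sum_{i=1}^n\frac{d_i^2}{s_i(x)^2}.$$

Note that $\|d\|\le\omega\|d\|_x$.

**Proposition 2.1** *The function $h$ is nonnegative, convex and continuously differentiable in $x$, and nondecreasing in $\omega$. For $x\in\mathcal F^\circ$,*

$$|\nabla_ih(x)|=\Gamma\left(\frac{\omega}{s_i(x)}-1\right).\tag{2}$$

*For $i\in H$, this derivative is negative if $x_i-l_i<\omega$ and positive if $u_i-x_i<\omega$. If $|d_i|\le s_i(x)/2$ for all $i$, then*

$$|\nabla_ih(x+d)-\nabla_ih(x)|\le\frac{4\Gamma\omega|d_i|}{s_i(x)^2},\qquad h(x+d)\le h(x)+\nabla h(x)^Td+2\Gamma\omega\|d\|_x^2.\tag{3}$$

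*Proof* For $0<s<\omega$, the function $\omega\beta(s/\omega)$ has derivative $\log(\omega/s)>0$ in $\omega$. Its first two derivatives in $s$ are $1-\omega/s$ and $\omega/s^2$. The function and its first derivative in $s$ vanish for $s\ge\omega$. At most one bound of a relay is closer than $\omega$. Along the segment from $x$ to $x+d$, both bounds of relay $i$ remain at distance at least $s_i(x)/2$. All the claims follow. □

**Definition 2.2** (*Block residual*) For $x\in\mathcal F^\circ$ and an index set $W$, let

$$\chi_W(x)=\max\left\{-\frac{\nabla\varphi(x)^Td}{\Gamma\omega}-\|d\|_x^2:\ d\in\mathcal N_W,\ x+d\in\mathcal F,\ |d_i|\le\frac{s_i(x)}2\ \ \forall i\right\}.\tag{4}$$

The maximizer is unique, and $\chi_W(x)\ge0$ because $d=0$ is admissible.

## 3 A Jacobi-type algorithm with relays

The algorithm follows the pattern of `CoJac`, with $f$ replaced by $\varphi$. Iteration $k$ uses a width $\omega_k$. We write $\varphi_k$ for the corresponding function, and $\|\cdot\|_k$ and $\chi_W^k$ for the corresponding norm and residual at $x^k$.

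> **Relay Jacobi-type (`RelJac`) Algorithm**
>
> **Data.** A point $x^0\in\mathcal F^\circ$, $\theta\in(0,1]$, nonincreasing widths $\omega_k$, and nonempty families $\mathcal W^k$ of index sets.
>
> **For** $k=0,1,2,\dots$
>
> 1. **For each** $W\in\mathcal W^k$, compute a trial point $y_W^k\in\mathcal F^\circ\cap(x^k+\mathcal N_W)$ with $\varphi_k(y^k_W)\le\varphi_k(x^k)$.
> 2. **Choose** $x^{k+1}\in\mathcal F^\circ$ such that
> $$\delta_k:=\varphi_k(x^k)-\varphi_k(x^{k+1})\ \ge\ \theta\max_{W\in\mathcal W^k}\big(\varphi_k(x^k)-\varphi_k(y_W^k)\big).\tag{5}$$
>
> **End For**

For one of our conclusions we also need a constant $C>0$ such that

$$\omega_k\|x^{k+1}-x^k\|_k^2\le C\delta_k\qquad\text{for all }k.\tag{6}$$

Two variables that share no working set can exchange resource only through other variables. A descent method for $f$ may push those variables to their bounds, and the exchange then stops. The barrier keeps a little room in each relay, at the price of allowing $f$ to increase.

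## 4 Convergence results

The first assumption says that a trial point makes progress when its block residual is not small.

**Assumption 1** Let $K$ be an infinite set of iterations along which $x^k$ converges, and let $W\in\mathcal W^k$ for all $k\in K$. If $(\varphi_k(x^k)-\varphi_k(y_W^k))/\omega_k\to0$ along $K$, then $\chi_W^k\to0$ along $K$.

Fix an integer $T\ge1$, and divide the iterations into windows $I_t=\{tT,\dots,(t+1)T-1\}$.

**Assumption 2** The widths are constant on each window, and $\sum_k\omega_k=\infty$. If $H\ne\emptyset$, then also $\omega_k\to0$.

The condition on a family $\mathcal W$ of working sets is the following.

> **Relay Inclusion Property (RIP)**
>
> Every $d\in\mathcal N$ can be written as $d=\sum_{W\in\mathcal W}d^W$, with $d^W\in\mathcal N_W$ and
> $$\sum_{W\in\mathcal W}|d_i^W|=|d_i|\qquad\text{for all } i\notin H.$$

Thus cancellation is allowed only in the relays. The property depends on $A$, $H$ and $\mathcal W$ alone. If all variables are relays, it says that the subspaces $\mathcal N_W$ span $\mathcal N$.

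A *chain* of length $p$ from $i$ to $j$ is a list of distinct indices $i=i_0,i_1,\dots,i_p=j$ such that $i_1,\dots,i_{p-1}\in H$ and any two consecutive indices lie in a common member of $\mathcal W$.

**Proposition 4.1**

(i) *Let $A=a^T$ with all $a_i\ne0$. Then RIP holds if and only if any two distinct indices are joined by a chain.*

(ii) *Let any $m$ columns of $A$ be independent, and let $|H|\le m$. Then RIP holds if and only if every set of $m+1$ indices containing $H$ lies in a member of $\mathcal W$.*

(iii) *If the columns indexed by $H$ form a basis of $\mathbb R^m$, then the $n-m$ sets $H\cup\{j\}$, $j\notin H$, satisfy RIP.*

*Proof* See Appendix A. □

In case (i), RIP is PIP when $H=\emptyset$, and it is connectedness when all variables are relays. With $H=\{1\}$, the pairs $\{1,2\},\dots,\{1,n\}$ suffice. We can now state the main result.

**Proposition 4.2** *Let $\{x^k\}$ be generated by* `RelJac` *under Assumptions 1 and 2. Suppose that $\bigcup_{k\in I_t}\mathcal W^k$ satisfies RIP for every $t$.*

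(i) *If (6) holds, then every limit point of $\{x^k\}$ is stationary for Problem (1).*

(ii) *If $T=1$, then, whether or not (6) holds, there is a set $K_0$ with $\sum_{k\in K_0}\omega_k<\infty$ such that every limit point of $\{x^k\}_{k\notin K_0}$ is stationary.*

*Proof* See Appendix A. □

For instance, if $\omega_k$ is of order $1/\log k$, then $K_0$ contains only $O(\log k)$ of the first $k$ iterations.

Part (ii) contains the theorem of [10]. Take $m=1$, $H=\emptyset$, $\theta=1$ and $\omega_k\equiv1$, so that $K_0$ is finite. PIP implies RIP by Rockafellar's theorem. It remains to check Assumption 1. By [10, Proposition 4.1], if $x^k\to\hat x$ along $K$ and the decrease at the trial points of [10] tends to zero, then $\hat x$ has no feasible descent direction in $\mathcal N_W$. If $\chi_W^k$ did not tend to zero, a limit point of the maximizers in (4) would be such a direction.

For $T>1$, condition (6) cannot be omitted, even if $H=\emptyset$. Minimize $x_1+x_2$ on the unit simplex of $\mathbb R^3$. For even $k$ take $x^k=e_2$ and $\mathcal W^k=\{\{1,2\},\{1,3\}\}$. For odd $k$ take $x^k=e_1$ and $\mathcal W^k=\{\{1,2\},\{2,3\}\}$. All block residuals vanish, (5) holds, and every pair occurs in each window of length two. Yet neither point is stationary. So the restriction noted in [10] is not an artifact of the proof given there.

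The condition on the working sets cannot be weakened either.

**Proposition 4.3** *Let $A$, $H$ and the widths be given, and let $\mathcal W$ violate RIP. Then there are $b$, finite bounds, a linear $f$ and a nonstationary $x^0\in\mathcal F^\circ$ such that $x^0$ minimizes $\varphi_k$ on $\mathcal F^\circ\cap(x^0+\mathcal N_W)$ for all $k$ and all $W\in\mathcal W$. In particular, if $\mathcal W^k\subseteq\mathcal W$ for all $k$, then $x^k\equiv x^0$ is a run of* `RelJac` *that satisfies Assumption 1 and (6).*

*Proof* See Appendix A. □

## 5 Search directions

Let $d_W^k$ be the maximizer in (4) at $x^k$. This is a scaled projected gradient direction, and it uses only the variables and partial derivatives indexed by $W$. By definition,

$$-\nabla\varphi_k(x^k)^Td_W^k=\Gamma\omega_k\big(\chi_W^k+\|d_W^k\|_k^2\big).\tag{7}$$

Suppose that $\nabla f$ is $L$-Lipschitz on $\mathcal F$ and $L\omega_k\le\Gamma$. Then (3) gives

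$$\varphi_k(x^k+d)\le\varphi_k(x^k)+\nabla\varphi_k(x^k)^Td+\tfrac52\Gamma\omega_k\|d\|_k^2\tag{8}$$

whenever $x^k+d\in\mathcal F$ and $|d_i|\le s_i(x^k)/2$ for all $i$.

### 5.1 Armijo steps

The *Armijo point* is $y_W^k=x^k+\alpha d_W^k$, where $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ such that

$$\varphi_k(x^k+\alpha d^k_W)\le\varphi_k(x^k)+\tfrac\alpha2\nabla\varphi_k(x^k)^Td_W^k.\tag{9}$$

**Proposition 5.1** *The Armijo points are well defined and satisfy Assumption 1. If $x^{k+1}$ is an Armijo point with least value of $\varphi_k$, then (5) and (6) hold with $\theta=1$ and $C=2/\Gamma$. If $\nabla f$ is $L$-Lipschitz on $\mathcal F$ and $L\omega_k\le\Gamma$, then*

$$\varphi_k(x^k)-\varphi_k(y_W^k)\ge\Gamma\omega_k\chi_W^k/16.\tag{10}$$

*Proof* Write $d=d_W^k$ and $\chi=\chi_W^k$. If $\chi=0$, then $d=0$ and $\alpha=1$ is accepted. Otherwise, let $\varpi$ be a nondecreasing modulus of continuity of $\nabla f$ on a compact set containing the segment $[x^k,x^k+d]$. We have $\|d\|\le\sqrt n\,\omega_0$ and $\|d\|\le\omega_k\|d\|_k$. By (3) and (7), the test (9) holds if

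$$\Gamma^{-1}\varpi(\alpha\sqrt n\,\omega_0)\|d\|_k+2\alpha\|d\|_k^2\le\tfrac12\big(\chi+\|d\|_k^2\big).$$

Since $\chi/2+\|d\|_k^2/4\ge\sqrt{\chi/2}\,\|d\|_k$, it suffices that

$$\alpha\le1/8\qquad\text{and}\qquad\varpi(\alpha\sqrt n\,\omega_0)\le\Gamma\sqrt{\chi/2}.$$

Hence the search terminates. By (7) and (9),

$$\varphi_k(x^k)-\varphi_k(y_W^k)\ge\tfrac\alpha2\Gamma\omega_k\big(\chi+\|d\|_k^2\big).\tag{11}$$

Along a convergent subsequence, a single modulus $\varpi$ can be used. If $\chi$ is bounded away from zero on such a subsequence, then so is $\alpha$. Thus (11) gives Assumption 1. It also gives (6), because $\alpha^2\le\alpha$.

In the Lipschitz case, (7) and (8) show that every $\alpha\le1/5$ satisfies (9). So $\alpha\ge1/8$, and (10) follows from (11). □

Trial points with a smaller value of $\varphi_k$, such as exact block minimizers, also satisfy Assumption 1 and (10).

### 5.2 Simultaneous steps

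For a Lipschitz gradient, no function values and no comparisons between blocks are needed. Suppose that each index belongs to at most $r$ members of each $\mathcal W^k$, and set

$$x^{k+1}=x^k+\frac1{5r}\sum_{W\in\mathcal W^k}d_W^k.\tag{12}$$

**Proposition 5.2** *Let $\nabla f$ be Lipschitz on $\mathcal F$ and let $x^0\in\mathcal F^\circ$. Suppose that the widths are nonincreasing, tend to zero and satisfy Assumption 2, and that $\bigcup_{k\in I_t}\mathcal W^k$ satisfies RIP for every $t$. Then the iterates (12) lie in $\mathcal F^\circ$, and all their limit points are stationary.*

*Proof* Let $d=x^{k+1}-x^k\in\mathcal N$. Each $d_i$ is a convex combination of $0$ and the numbers $(d_W^k)_i$. Hence $|d_i|\le s_i(x^k)/2$ and $x^{k+1}\in\mathcal F^\circ$.

Let $L$ be the Lipschitz constant. After discarding finitely many windows, we have $L\omega_k\le\Gamma$. Put $P=-\sum_W\nabla\varphi_k(x^k)^Td_W^k$. The Cauchy–Schwarz inequality in each component and (7) give

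$$\Gamma\omega_k\|d\|_k^2\le\frac{\Gamma\omega_k}{25r}\sum_W\|d_W^k\|_k^2\le\frac P{25r}.$$

By (8), $\delta_k\ge P/(10r)$. So (6) holds with $C=1/\Gamma$.

By convexity of $h$ and (7), the decrease at any Armijo point is at most

$$-\nabla\varphi_k(x^k)^Td_W^k+\tfrac L2\|d_W^k\|^2\le\tfrac32P.$$

Thus (5) holds with $\theta=1/(15r)$ for these trial points, which need not be computed. Proposition 4.2(i) now applies. □

Neither rule requires knowledge of any constant of $f$. Both move each variable by at most $\omega_k/2$, so the requirement $\sum_k\omega_k=\infty$ cannot be dropped.

## 6 Iteration bounds for a single constraint

In this section the constraint is $\sum_ix_i=b$, and the family $\mathcal W$ and the perturbation are fixed. We assume that $\nabla f$ is $L$-Lipschitz on $\mathcal F$ and that

$$|\nabla_if(x)-\nabla_jf(x)|\le G\quad\text{for all }x\in\mathcal F\text{ and all }i,j,\qquad f(x^0)-\inf_{\mathcal F}f\le\Delta.\tag{13}$$

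We call $x\in\mathcal F$ *$\varepsilon$-stationary* if $\nabla_if(x)-\nabla_jf(x)\le\varepsilon$ whenever $x_i-l_i\ge\varepsilon/L$ and $u_j-x_j\ge\varepsilon/L$.

**Proposition 6.1** *Suppose that any two distinct indices are joined by a chain of length at most $D$. Let $0<\varepsilon\le G$, and let the relays of $x^0$ be at distance at least $\varepsilon/L$ from their bounds. Run* `RelJac` *with $\Gamma=G$, $\omega_k\equiv\varepsilon/L$, and trial points at least as good as the Armijo points. Then the number of iterates that are not $\varepsilon$-stationary is at most*

$$\frac{1152\,D^2GL\Delta}{\theta\,\varepsilon^3}.$$

*Proof* Let $x=x^k$ fail the test for the pair $(i,j)$. Put $\omega=\varepsilon/L$, $g=\nabla f(x)$ and $p=\nabla\varphi(x)$. By Proposition 2.1, $p_i\ge g_i$ and $p_j\le g_j$.

Let $q_\nu$ be the projection of $p_\nu$ onto $[g_j,g_i]$. Then $q_i-q_j>\varepsilon$. So a chain of length at most $D$ from $i$ to $j$ has consecutive indices $\mu,\nu$, in this order, with $q_\mu-q_\nu\ge\varepsilon/D$. It follows that

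$$p_\mu\ge q_\mu>g_j,\qquad p_\nu\le q_\nu<g_i,\qquad p_\mu-p_\nu\ge\varepsilon/D.$$

Put $s=\min\{s_\mu(x),s_\nu(x)\}$. We claim that

$$s\,(p_\mu-p_\nu)\ge\varepsilon\omega/(3D).\tag{14}$$

This is clear if $s\ge\omega/3$. Suppose that $s=s_\mu(x)<\omega/3$. By (2), $|p_\mu-g_\mu|=G(\omega/s-1)>2G$. Since $p_\mu>g_j\ge g_\mu-G$, the difference $p_\mu-g_\mu$ is positive. Hence

$$p_\mu-p_\nu\ge g_\mu-g_i+G(\omega/s-1)\ge G(\omega/s-2)\ge G\omega/(3s),$$

which gives (14). The case $s=s_\nu(x)<\omega/3$ is symmetric.

Take $W\in\mathcal W$ containing $\mu$ and $\nu$. For $0\le\lambda\le1/2$, the vector $\lambda s(e_\nu-e_\mu)$ is admissible in (4). Indeed, if $\mu$ is not a relay then $\mu=i$, and if $\nu$ is not a relay then $\nu=j$. Taking $\lambda=\varepsilon/(12DG)$ gives

$$\chi_W(x)\ge\frac{\lambda\varepsilon}{3DG}-2\lambda^2=\frac{\varepsilon^2}{72D^2G^2}.$$

By (5) and (10), $\delta_k\ge\theta\varepsilon^3/(1152D^2GL)$. Finally, $h\ge0$ and $h(x^0)=0$, so $\sum_k\delta_k\le\Delta$. □

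With one relay and $n-1$ pairs we have $D=2$, and the bound has no explicit dependence on $n$. Under PIP, one may instead take $H=\emptyset$ and $\Gamma=\varepsilon$. The violating pair then gives $\chi_W\ge1/8$, and one recovers the familiar order $L\Delta/\varepsilon^2$ (compare [1]). The bounds on the total number of two-variable subproblems are therefore of orders $nGL\Delta/\varepsilon^3$ and $n^2L\Delta/\varepsilon^2$, respectively.

The extra factor $G/\varepsilon$ is not caused by our choice of barrier or by the short steps.

**Proposition 6.2** *Let $\mathcal F=\{x\in\mathbb R^3:x_1+x_2+x_3=0,\ x_2\ge0\}$ and $\mathcal W=\{\{1,2\},\{2,3\}\}$. Let $0<\varepsilon\le\min\{G/8,\ L\Delta/(4G)\}$ and $x^0=(0,\varepsilon/L,-\varepsilon/L)$. Let $\tilde h:[0,\infty)\to[0,\infty]$ be any lower semicontinuous convex function that is finite on $(0,\infty)$.*

*There is a convex $f$ with $L$-Lipschitz gradient, satisfying (13), with the following property. If the trial points minimize $f(x)+\tilde h(x_2)$ over their blocks, and $x^{k+1}$ is a convex combination of $x^k$ and the trial points, then no $x^k$ with $k\le GL\Delta/(64\varepsilon^3)$ is $\varepsilon$-stationary.*

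*Proof* Put $\omega=\varepsilon/L$. For $c>0$, let $S(c)$ be the nonempty compact set of minimizers of $cs+\tilde h(s)$ over $s\ge0$. Adding the two optimality inequalities shows that $\min S(c)\ge\max S(c')$ whenever $c<c'$.

If $\min S(G/2)\ge\omega$, take $f(x)=Gx_2/2$. Then (13) holds and $x_2^k\ge\omega$ for all $k$, so no iterate is $\varepsilon$-stationary.

Otherwise, let $N=\lfloor G/(8\varepsilon)\rfloor\ge G/(16\varepsilon)$ and $c_j=G/2+4\varepsilon j$ for $j=0,\dots,N$. The numbers $\min S(c_j)$ are nonincreasing and lie in $[0,\omega]$. So for some $j<N$ the interval

$$J=[\min S(c_{j+1}),\ \min S(c_j)]$$

has length at most $\omega/N$. Put $c=c_j+3\varepsilon\le G$. Both $S(c)$ and $S(c-2\varepsilon)$ lie in $J$.

Let $R=\Delta/(4\varepsilon)$. Define $\psi$ by $\psi(0)=0$ and by letting $\psi'(t)$ be the projection of $2\varepsilon+L(t+R)$ onto $[0,2\varepsilon]$. Then $\psi(t)\ge2\varepsilon t$, with equality for $t\ge-R$. The function $f(x)=\psi(x_1)+cx_2$ is convex and has $L$-Lipschitz gradient. It satisfies (13), since its partial derivatives lie in $[0,G]$ and

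$$f(x^0)-\inf_{\mathcal F}f=c\omega+2\varepsilon R+2\varepsilon^2/L\le\Delta.$$

We show by induction that $x_2^k\ge\min J$ and $x_1^k\ge-k\omega/N$ for all $k\le RN/\omega$. This holds for $k=0$. Assume it for $k$, with $k+1\le RN/\omega$.

The trial point for $\{2,3\}$ has its second component in $S(c)\subseteq J$. The subproblem for $\{1,2\}$ minimizes over $s\geq 0$ the left-hand side of

$$\psi(x_1^k+x_2^k-s)+cs+\tilde h(s)\ \ge\ 2\varepsilon(x_1^k+x_2^k)+(c-2\varepsilon)s+\tilde h(s).$$

For $s\in J$ we have $x_1^k+x_2^k-s\ge-(k+1)\omega/N\ge-R$, so equality holds on $J$. Hence every minimizer lies in $S(c-2\varepsilon)\subseteq J$. Both trial points, and also $x^k$, therefore satisfy the two inequalities for $k+1$. So does $x^{k+1}$.

For $k\le RN/\omega$ we thus have $\nabla_1f(x^k)-\nabla_3f(x^k)=2\varepsilon$, and the variables $x_1,x_3$ have no bounds. It remains to note that $RN/\omega\ge GL\Delta/(64\varepsilon^3)$. □

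## 7 Conclusions

A feasible Jacobi-type method with working sets fixed in advance need not examine all pairs of variables. Under the sufficient decrease conditions of Sects. 3 and 4, RIP is the exact requirement on the working sets, for every constraint matrix and every choice of relays. When $A$ has full row rank, $m$ relays and $n-m$ sets of size $m+1$ are enough.

The costs are an interior start for the relays, the loss of monotonicity in $f$, and, in the setting of Sect. 6, a factor $G/\varepsilon$ in the number of iterations. Proposition 6.2 does not exclude faster methods that vary the perturbation, over-relax the steps or keep auxiliary variables. We have not tested the method numerically.

## Appendix A: Proofs of the convergence results

*Proof of Proposition 4.1* (i) Rescale so that $a_i=1$ for all $i$. By Rockafellar's theorem, each $d\in\mathcal N$ is a sum, without cancellation, of positive multiples of vectors $e_j-e_i$. Along a chain from $i$ to $j$ we have

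$$e_j-e_i=\sum_{\nu=1}^p\big(e_{i_\nu}-e_{i_{\nu-1}}\big),$$

and only relay components cancel. Grouping the terms by working set gives RIP.

Conversely, suppose that RIP holds and that no chain joins $i$ to $j$. Let $U$ consist of $i$ and the relays joined to $i$, so that $j\notin U$. A working set that meets $U$ does not contain $j$, and all its relays lie in $U$. In a decomposition of $d=e_j-e_i$ given by RIP, every term is supported in $H\cup\{i,j\}$. Each term is therefore supported either inside $U$ or outside $U$. In both cases its components in $U$ sum to zero. But the components of $d$ in $U$ sum to $-1$, a contradiction.

(ii) Suppose that RIP holds. Let $U\supseteq H$ have $m+1$ elements, and take $0\ne d\in\mathcal N_U$. All terms in a decomposition of $d$ are supported in $U$. A nonzero term $d^W$ has at least $m+1$ nonzero components, so $U\subseteq W$.

Conversely, deletion of the components in $H$ is injective on $\mathcal N$, because the columns indexed by $H$ are independent. Its image has codimension $m-|H|$. Apply Rockafellar's theorem to the image of $d$, and lift the terms back to $\mathcal N$. The lifts sum to $d$ without cancellation outside $H$. Each is supported in a set of $m+1$ indices containing $H$. Grouping them by working set gives RIP.

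(iii) For $j\notin H$, let $z^j$ be the unique vector of $\mathcal N_{H\cup\{j\}}$ with $z_j^j=1$. Then $d=\sum_{j\notin H}d_jz^j$ is the required decomposition. □

For the main result, put $\sigma_t=\sum_{k\in I_t}\delta_k$. The key step is that, near a nonstationary point, each window gains a fixed multiple of the width, however close the relays are to their bounds.

**Proposition A.1** *Under the hypotheses of Proposition 4.2, suppose that $T=1$ or that (6) holds. For each nonstationary $\bar x\in\mathcal F$ there are $R,c>0$ and $t_0$ such that*

$$\sigma_t\ge c\,\omega_{tT}\qquad\text{whenever } t\ge t_0\text{ and }\|x^{tT}-\bar x\|\le R.$$

*Proof* Choose $z\in\mathcal F$ with $\nabla f(\bar x)^T(z-\bar x)<0$. After moving $z$ slightly towards $x^0$, we may assume that $z\in\mathcal F^\circ$. Put $d=z-\bar x$.

For each of the finitely many families satisfying RIP, fix a decomposition of $d$. Let $E$ be the finite set of all pairs $(W,d^W)$ that occur. Each decomposition has at most $M=2^n$ terms.

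Choose $R,\kappa,\zeta>0$ so that, for all $x\in\mathcal F$ with $\|x-\bar x\|\le2R$:

- $\nabla f(x)^Td\le-\kappa$;
- every bound that is inactive at $\bar x$ has slack at least $\zeta$ at $x$.

If a relay $i$ is at a bound at $\bar x$, then $d_i$ points strictly away from that bound, because $z\in\mathcal F^\circ$. Reduce $\kappa$ so that $\kappa\le\Gamma|d_i|$ for all such $i$. If $H\ne\emptyset$, we consider only iterations with $\omega_k\le\zeta$.

*Step 1: two estimates near $\bar x$.* Let $x\in\mathcal F^\circ$ with $\|x-\bar x\|\le2R$, and put $s(x)=\min_is_i(x)$. If $s_i(x)<\omega_k$, then $i$ is a relay, and the bound close to $x_i$ is active at $\bar x$. Proposition 2.1 therefore gives

$$\nabla_ih(x)\,d_i\le-\kappa\big(\omega_k/s_i(x)-1\big)\le0\qquad\text{for all } i.$$

Adding these inequalities to $\nabla f(x)^Td\le-\kappa$, we obtain

$$\nabla\varphi_k(x)^Td\le-\kappa\,\omega_k/s(x).\tag{15}$$

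Next, choose $\tau>0$ such that $\tau\|v\|\le\min\{1/2,\zeta/\omega_0\}$ for all $(W,v)\in E$. Then

$$\lambda s(x)v\ \text{ is admissible in (4) for all }(W,v)\in E\text{ and }0\le\lambda\le\tau.\tag{16}$$

Indeed, its $i$th component has modulus at most $\min\{s_i(x)/2,\zeta\}$, so the bounds of the relays are respected. If $i\notin H$ and $v_i\ne0$, then RIP shows that $d_i$ has the sign of $v_i$. The bound towards which $v_i$ points is thus inactive at $\bar x$, and it has slack at least $\zeta$ at $x$.

*Step 2: a block with a large slope.* Suppose that no suitable $c$ and $t_0$ exist. Then $\sigma_t/\omega_{tT}\to0$ along an infinite sequence of windows with $\|x^{tT}-\bar x\|\le R$. All limits below are taken along this sequence. Write $x=x^{tT}$, $\omega=\omega_{tT}$ and $\varphi=\varphi_{tT}$.

Apply (15) to the decomposition fixed for the family $\bigcup_{k\in I_t}\mathcal W^k$. We find $(W,v)\in E$ and $k\in I_t$ with $W\in\mathcal W^k$ and

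$$\nabla\varphi(x)^Tv\le-\frac\kappa M\,\frac{\omega}{s(x)}.\tag{17}$$

After passing to a subsequence, $(W,v)$ is fixed and $x$ converges.

*Step 3: the slope persists until the block is used.* We claim that

$$|x_i^k-x_i|/s_i(x)\to0\qquad\text{for all } i.\tag{18}$$

For $T=1$ we have $x^k=x$. Otherwise, (6) gives $\max_{j\in I_t}\|x^{j+1}-x^j\|_j\to0$. Since $s_i$ is a $1$-Lipschitz function of the $i$th variable, each ratio $s_i(x^{j+1})/s_i(x^j)$, computed with the width $\omega$, tends to one. Summing over fewer than $T$ steps proves (18).

It follows that $x^k-x\to0$, that $s(x^k)/s(x)\to1$, and that $\nabla f(x^k)-\nabla f(x)\to0$. By (3) and (18),

$$\|\nabla h(x^k)-\nabla h(x)\|=o\big(\omega/s(x)\big).$$

Since $\omega/s(x)\ge1$, inequality (17) yields, for large $t$,

$$\nabla\varphi(x^k)^Tv\le-\frac{\kappa}{2M}\,\frac{\omega}{s(x^k)}.$$

*Step 4: the contradiction.* For large $t$ we have $\|x^k-\bar x\|\le2R$, so (16) applies at $x^k$. Since $\|s(x^k)v\|_k\le\|v\|$,

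$$\chi_W^k\ge\frac{\lambda\kappa}{2M\Gamma}-\lambda^2\|v\|^2\qquad\text{for }0\le\lambda\le\tau.$$

For a small fixed $\lambda>0$, the right-hand side is a positive constant. On the other hand, (5) gives

$$0\le\frac{\varphi_k(x^k)-\varphi_k(y_W^k)}{\omega_k}\le\frac{\sigma_t}{\theta\omega}\to0.$$

This contradicts Assumption 1. □

*Proof of Proposition 4.2* We may assume that $\{x^k\}$ has a limit point. Since the widths are nonincreasing, Proposition 2.1 gives $\varphi_{k+1}(x^{k+1})\le\varphi_k(x^k)-\delta_k$. As $h\ge0$,

$$\sum_{j<k}\delta_j\le\varphi_0(x^0)-f(x^k).$$

The right-hand side is bounded along a convergent subsequence, and $\delta_j\ge0$. Hence $\sum_t\sigma_t<\infty$.

(i) We compare the distance travelled with the decrease obtained, a standard device for gradient methods (see, e.g., [2]). By (6), $\|x^{k+1}-x^k\|^2\le C\omega_k\delta_k$. Therefore

$$\ell_t:=\sum_{k\in I_t}\|x^{k+1}-x^k\|\le\sqrt{CT\omega_{tT}\sigma_t}\to0.$$

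Suppose that $\bar x$ is a nonstationary limit point. Since $\ell_t\to0$, it is also a limit point of $\{x^{tT}\}$. Take $R,c,t_0$ from Proposition A.1. Whenever $t\ge t_0$ and $\|x^{tT}-\bar x\|\le R$, we have $\ell_t\le\sqrt{CT/c}\,\sigma_t$.

Choose $t_1\ge t_0$ such that

$$\|x^{t_1T}-\bar x\|<R/2,\qquad\sqrt{CT/c}\sum_{t\ge t_1}\sigma_t<R/2.$$

By induction, $\|x^{tT}-\bar x\|<R$ for all $t\ge t_1$. Proposition A.1 and Assumption 2 then give

$$\sum_{t\ge t_1}\sigma_t\ge c\sum_{t\ge t_1}\omega_{tT}=\infty,$$

a contradiction.

(ii) By Proposition A.1 and $\sum_t\sigma_t<\infty$, each nonstationary feasible point lies in an open ball $U$ with $\sum_{k:\,x^k\in U}\omega_k<\infty$. Countably many of these balls, say $U_1,U_2,\dots$, cover all nonstationary feasible points.

Choose $k_j$ so that the set $K_j=\{k\ge k_j:x^k\in U_j\}$ satisfies $\sum_{k\in K_j}\omega_k\le2^{-j}$, and put $K_0=\bigcup_{j\ge1}K_j$. Then $\sum_{k\in K_0}\omega_k\le1$. The sequence $\{x^k\}_{k\notin K_0}$ visits each $U_j$ only finitely often, so all its limit points are stationary. □

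*Proof of Proposition 4.3* Let $d\in\mathcal N$ have no decomposition of the kind required by RIP. For $i\notin H$, put $\xi_i=1$ if $d_i\ge0$ and $\xi_i=-1$ otherwise. Define the polyhedral cones

$$Q_W=\{v\in\mathcal N_W:\ \xi_iv_i\ge0\ \text{ for all } i\notin H\},\qquad Q=\sum_{W\in\mathcal W}Q_W.$$

A sum of vectors from the cones $Q_W$ has no cancellation outside $H$, so $d\notin Q$. By separation, there is a vector $g$ with $g^Td<0$ and $g^Tv\ge0$ for all $v\in Q$.

Take $f(x)=g^Tx$, $b=0$ and $x^0=0$. Impose the bounds $0\le\xi_ix_i\le1$ for $i\notin H$ and $|x_i|\le\omega_0$ for $i\in H$. Then $x^0\in\mathcal F^\circ$. Small positive multiples of $d$ are feasible, so $x^0$ is not stationary.

The barrier vanishes at $x^0$ for every $k$. For $W\in\mathcal W$, each $y\in\mathcal F^\circ\cap\mathcal N_W$ belongs to $Q_W$, and hence

$$\varphi_k(y)\ge g^Ty\ge0=\varphi_k(x^0).$$

Thus $x^0$ minimizes $\varphi_k$ on every block, and all block residuals vanish there. □
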